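# The Steiner multi-objective traveling salesman problem: a ratio below 3/2 on undirected networks with any fixed number of attributes

Claude

*Autonomous unpublished manuscript*

*Keywords:* Approximate Pareto fronts; Multigraph of efficient paths; Vehicle routing with road-network information

**Abstract.** We study routing on an undirected road network whose edges carry a fixed number $r$ of nonnegative attributes, such as distance and travel time. The Steiner Multi-objective Traveling Salesman Problem asks for closed walks that visit a given set of terminals. We give a randomized polynomial-time algorithm that approximates its whole Pareto front within a factor smaller than $3/2$ in all attributes at once, and a deterministic algorithm with factor $3/2+\varepsilon$ for every fixed $\varepsilon>0$. To our knowledge, no factor below 2 was known, even for $r=2$. The same guarantees hold for paths, and for the total cost of a fixed number of capacitated vehicles with unit demands. With unit demands, one depot and an unlimited fleet, we obtain a randomized factor smaller than $5/2$.

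## 1. Introduction

A vehicle routing problem is normally solved on a complete graph in which each edge stands for a best road path between two stops. When roads carry several attributes, no single path is best. Garaix et al. (2010) therefore proposed a multigraph with one edge for each efficient trade-off. Ben Ticha et al. (2021) formulated the construction of this multigraph as the Steiner Bi-objective Shortest Path Problem and solved it on real networks. They also observed that cheaper substitutes, such as shortest paths for weighted sums, give up the guarantee of optimality for the routing problem.

This loss can be large. Join two terminals by $r+1$ roads. For $j\le r$, road $j$ costs $rM$ in attribute $j$ and zero in the others. The last road costs $M+1$ in every attribute. No weighted sum selects the last road, yet for large $M$ each of the others exceeds it by a factor close to $r$ in some attribute.

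The multigraph avoids this loss, but routing on it is NP-hard. What can then be guaranteed in polynomial time? With one attribute, a tour within $3/2$ of the optimum can be found (Christofides, 1976; Serdyukov, 1978), and slightly better is possible (Karlin et al., 2021, 2022). With several attributes, the best factors we know of are 2 for $r=2$ and $2+\varepsilon$ in general.

We show that the single-attribute guarantees above survive any fixed number of attributes. Throughout the paper,

$$\rho=\tfrac32\ \text{ for deterministic algorithms},\qquad \rho=\tfrac32-10^{-36}\ \text{ for randomized algorithms}.$$

For undirected networks, and for fixed $r$ and $\varepsilon>0$, the contributions are:

- A polynomial-time $(\rho+\varepsilon)$-approximation of the Pareto front of the Steiner traveling salesman problem. It also covers paths, and the total cost of a fixed number of vehicles with prescribed endpoints, unit demands and strictly enforced capacities (Theorem 1).
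- A polynomial-time $(\rho+1+\varepsilon)$-approximation of the Pareto front of capacitated vehicle routing with unit demands, one depot and an unlimited fleet (Theorem 2).

These are theoretical results: the degrees of the polynomials are very large.

Section 2 reviews earlier work. Section 3 defines the problem and collects the tools. Section 4 presents and analyzes the algorithm, and Section 5 treats the unlimited fleet.

## 2. Literature review

Two lines of research meet in this problem:

- *Steiner routing problems* require only some nodes of a network to be visited (Cornuéjols et al., 1985). With one attribute, they reduce to metric problems on the terminals. With several attributes, they reduce to problems on the multigraph.
- *Approximate Pareto fronts* contain, for every solution, one that is at most a given factor worse in each objective (Papadimitriou and Yannakakis, 2000).

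For the multi-objective metric Traveling Salesman Problem (TSP), Manthey and Ram (2009) obtained the factor $2+\varepsilon$. Glaßer et al. (2010) studied two objectives on multigraphs. They obtained the deterministic factor 2 and the randomized pairs of factors $(3/2+\varepsilon,2)$ and $(3/2,2+\varepsilon)$. They also showed that improving their randomized bounds would improve the single-objective tour or path algorithms known at the time.

The obstacle to Christofides' method is parity correction. A fractional correction costs half of a tour in all attributes, but it may have no integral counterpart. Consider a cycle in which one half uses only the first attribute and the other half only the second. Correcting parity at the two junctions costs the full value of one attribute. Subdividing the edges does not help, so guessing the expensive edges is not enough.

We show that this obstacle disappears when the terminals have small diameter compared with the length of the tour, and that every instance reduces to such cases. The reduction builds on Traub et al. (2022), who reduced the single-objective path TSP to the TSP. From their work we take the ideas of recursively guessing the edges in thin cuts by dynamic programming and of joining components by short edges. Li (2026) gives related reductions for prize-collecting problems, including a fixed number of paths. Our decomposition must control the diameters of all the remaining pieces, even for a closed tour.

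Other ingredients also have precedents. Patching along a symmetric difference comes from budgeted matching (Berger et al., 2011; Grandoni et al., 2014). Our variance bound adapts the martingale arguments of Pemantle and Peres (2014) and Adamczak and Polaczyk (2023). Section 5 extends tour partitioning (Haimovich and Rinnooy Kan, 1985; Altinkemer and Gavish, 1990), which adds 1 to the TSP ratio when there is one attribute. Blauth et al. (2023) slightly improved that bound, and we do not extend their improvement.

## 3. Problem definition, notation and basic properties

### 3.1. Problem definition

Let $G=(V,E)$ be a connected undirected graph, possibly with parallel edges. Each edge has a cost vector $w(e)\in\mathbb Z_{\ge0}^r$. We are given a set $T\subseteq V$ of terminals and a subset $T_1\subseteq T$ of terminals with unit demand. There are $p$ vehicles. Vehicle $k$ has an origin $s_k\in T$, a destination $t_k\in T$ and a capacity $Q_k$. Vectors are compared coordinatewise.

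**Definition 1.** *Plan*

A plan consists of an $s_k$–$t_k$ walk for each vehicle $k$, and an assignment of each terminal of $T_1$ to a vehicle that visits it. The walks must together visit $T$, and vehicle $k$ receives at most $Q_k$ terminals. The cost vector of the plan is the sum of $w(e)$ over all edge traversals.

**Definition 2.** *$\alpha$-complete set*

A set of plans is $\alpha$-complete if, for every plan with cost vector $z$, it contains a plan with cost vector at most $\alpha z$.

The Steiner Multi-objective TSP is the case $p=1$, $s_1=t_1$, $T_1=\emptyset$. It includes the model of Glaßer et al. (2010) and, by shortcutting, that of Manthey and Ram (2009).

We write $n=|V|$ and $n_T=|T|$, and let $\omega\ge1$ bound all coordinates of the edge costs.

### 3.2. Additional notation and basic properties

The *multigraph* has node set $T$. It has one edge between $u$ and $v$ for each non-dominated cost vector of $u$–$v$ paths in $G$, including a zero loop when $u=v$. It is the output of the Steiner multi-objective shortest path problem. Each pair has at most $(n\omega+1)^r$ edges, and labeling computes them in time polynomial in the input size and $\omega$ (Martins, 1984; Ben Ticha et al., 2021).

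A *route* is a walk in the multigraph, possibly reduced to one terminal. The following property is immediate.

**Property 1.** *Any route from $u$ to $v$ can be replaced by a single edge without increasing any attribute.*

The *length* of a vector $y\ge0$ is $|y|=\sum_jy_j$. The length of an edge or route is that of its cost vector. Let $\ell(u,v)$ be the length of a shortest edge between $u$ and $v$. By Property 1, $\ell$ is a metric, with zero distances allowed. Diameters, and the balls $\mathrm{Ball}(u,\theta)=\{v\in T:\ell(u,v)\le\theta\}$, refer to $\ell$. We write $\mathbf 1$ for the all-ones vector.

Consider a loopless multigraph on a node set $C$. A *subtour point* is a vector $x\ge0$ on its edges with total value 2 at each node and at least 2 in each nontrivial cut. For edge costs $c$, put $c(x)=\sum_ec(e)x_e$. A *correction* of an edge multiset $S$ is an edge set with the same odd-degree nodes as $S$. A *weighted spanning tree* is a random spanning tree whose probability is proportional to a product of edge weights.

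We use four known results.

**Fact 1** (Held and Karp, 1970; Edmonds and Johnson, 1973; Wolsey, 1980). *If $x$ is a subtour point, then $(1-1/|C|)x$ lies in the spanning tree polytope. For costs $c\ge0$, a cheapest correction of any $S$ can be found in polynomial time. Its cost is at most $c(x)/2$, and equals that of a cheapest perfect matching of the odd-degree nodes in the shortest-path metric of $c$.*

**Fact 2** (Grandoni et al., 2014). *A point on a face of dimension at most $r$ of the spanning tree polytope has at most $2r$ fractional coordinates.*

**Fact 3** (Feder and Mihail, 1992; see Pemantle and Peres, 2014). *Let $S$ be a weighted spanning tree with $0<\Pr(e\in S)<1$. Its laws given $e\in S$ and given $e\notin S$ can be coupled so that the two trees differ by the exchange of $e$ with one other edge.*

**Fact 4** (Karlin et al., 2022). *Given a subtour point $x$ of the complete graph on $C$, the maximum-entropy algorithm samples in polynomial time a weighted spanning tree of the support of $x$ with one node split in two. Let $S$ be the connected edge multiset obtained by identifying the two copies. The expected multiplicity of $e$ in $S$ is at most $(1+1/|C|)x_e$. For every metric $c$, a cheapest perfect matching of the odd-degree nodes of $S$ has expected cost at most $(1/2-10^{-36}+1/|C|)\,c(x)$.*

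The terms $1/|C|$ cover the numerical precision of the sampling. The distribution in Fact 4 depends only on $x$, which need not be optimal for $c$.

**Property 2.** *Let $S$ be a weighted spanning tree and let $c\ge0$. Suppose that $|g(S_1)-g(S_2)|\le c(S_1\triangle S_2)$ for all spanning trees $S_1,S_2$. Then*

$$\operatorname{Var}g(S)\le4\sum_ec(e)^2\Pr(e\in S).$$

**Proof.** Reveal the edges in non-increasing order of $c$. Just before $e$ is revealed, the unknown part of $S$ is a weighted spanning tree of a minor. Let $\pi$ be the conditional probability that $e\in S$. If $0<\pi<1$, Fact 3 exchanges $e$ with a later edge, so the two possible conditional expectations of $g$ differ by at most $2c(e)$. The martingale increment at $e$ thus has conditional variance at most $4c(e)^2\pi$. Take expectations and sum over $e$. □

## 4. Solution algorithm

We first build an algorithm with a small additive error, whose running time is polynomial in the input size and $\omega$. Section 4.1 describes it, Section 4.2 constructs its subroutine, and Section 4.3 proves its guarantee. Section 4.4 removes the dependence on $\omega$.

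### 4.1. The labeling algorithm

The algorithm relies on a subroutine that is accurate for sets of small diameter.

**Lemma 1.** *For fixed $r$ and $\eta>0$, there are a constant $\kappa$ and a procedure $\mathrm{Tour}(C,b)$, polynomial in the size of the multigraph and of $b$, with the following property. If some closed route visiting the nonempty set $C\subseteq T$ costs at most $b$, the procedure returns a closed route with terminal set $C$ and cost at most*

$$\rho b+\big(\eta|b|+\kappa\operatorname{diam}(C)\big)\mathbf 1.$$

*The randomized version succeeds with probability at least $1/2$.*

Let $K$ be a constant, chosen in Section 4.3. A *region* is an intersection of at most $K$ sets, each a ball or the complement of a ball. Given a region $U$ and $\tau\ge0$, join two terminals of $U$ when their distance is at most $\tau$. The connected components of this graph are the *$\tau$-components* of $U$.

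Let $\mathcal U$ consist of all nonempty unions of at most $K$ $\tau$-components of $U$, over all choices of $U$ and $\tau$. It contains every nonempty region. There are at most $n_T^2$ balls and $n_T^2$ relevant thresholds, so $\mathcal U$ can be listed in time $n_T^{O(K)}$.

Put $Z=rn\omega(n_T+p)$. A *label* $(U,I,m,y)$ consists of:

- a set $U\in\mathcal U$;
- a multiset $I$ of at most $2K$ triples $(s,t,k)$, with $s,t\in U$ and $k$ a vehicle;
- loads $m\in\{0,\dots,n_T\}^p$;
- a cost vector $y\in\{0,\dots,3Z\}^r$.

Each label is stored with one witness. A witness has an $s$–$t$ route of vehicle $k$ for each triple $(s,t,k)$. These routes together visit $U$ and cost $y$. The witness also assigns each terminal of $U\cap T_1$ to a vehicle that visits it, with $m_k$ terminals assigned to vehicle $k$.

Labels are created by three operations. A result outside the ranges above is discarded.

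**Initialization.** Take a closed route $R$ with terminal set $C\in\mathcal U$ and a nonempty multiset $I$ of triples with ends in $C$. Take loads that sum to $|C\cap T_1|$ and vanish for vehicles absent from $I$.

Assign the terminals of $C\cap T_1$, in order of first appearance on $R$, in consecutive groups of sizes $m_k$. Cut $R$ accordingly into consecutive sections, possibly trivial, one for each vehicle present in $I$. For each such vehicle, choose one of its triples and connect the ends of that triple to its section by two shortest edges. Realize every other triple by a shortest edge. The edges added to $R$ have total length at most

$$2p\operatorname{diam}(C)+\sum_{(s,t,k)\in I}\ell(s,t).\tag{1}$$

**Merge.** Take two labels with disjoint sets. Unite their sets and their triples, and add their loads and their costs.

**Link.** In one label, replace two triples $(s,u,k)$ and $(v,t,k)$ by $(s,t,k)$. Join their routes by any multigraph edge between $u$ and $v$, and add its cost to $y$.

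**Algorithm 1** Labeling over sets of terminals

1. Compute the multigraph and the family $\mathcal U$.
2. Call $\mathrm{Tour}(C,b)$ for all $C\in\mathcal U$ and all $b\in\{0,\dots,3Z\}^r$.
3. Create the initial labels of every returned route, for all $I$ and $m$.
4. While a merge or a link produces a new label, store it with its witness.
5. Return the witnesses of all labels with $U=T$, $I=\{(s_k,t_k,k):k\le p\}$ and $m_k\le Q_k$ for all $k$.

All operations preserve the validity of witnesses, so the algorithm returns plans. The label produced by a merge or link does not depend on the stored witnesses. There are polynomially many labels and operations, so the running time is polynomial in the input size and $\omega$.

In the randomized version, each call in Line 2 is repeated logarithmically many times and all results are kept. With probability at least $1/2$, every pair $(C,b)$ that satisfies the hypothesis of Lemma 1 then has a successful call.

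### 4.2. Tours in sets of small diameter

**Proof of Lemma 1.** Put $\beta=|b|$, $\Delta=\operatorname{diam}(C)$ and $h=\lceil6/\eta\rceil$. Let $\sigma>0$ be a constant, sufficiently small in terms of $r$ and $h$, and put $\kappa=2/\sigma^2$. The constants in $O(\cdot)$ below depend only on $r$ and $h$.

If $\Delta\ge\sigma^2\beta$, doubling a minimum spanning tree of $(C,\ell)$ gives length at most $2\beta\le\kappa\Delta$. If $|C|\le1/\sigma$, any cyclic order with shortest edges gives length at most $\Delta/\sigma\le\kappa\Delta$. We may therefore assume

$$\Delta<\sigma^2\beta,\qquad|C|>1/\sigma.$$

From now on we use only *light* edges: non-loop multigraph edges inside $C$ of length at most $\sigma\beta$. Shortest edges between distinct terminals of $C$ are light.

By Property 1, some Hamiltonian cycle on $C$ costs at most $b$. Fewer than $1/\sigma$ of its edges are not light. Replacing them by shortest edges adds length at most $\Delta/\sigma\le\sigma\beta$. Linear programming therefore finds a subtour point $x$ on the light edges with

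$$w(x)\le b+\sigma\beta\mathbf 1,\qquad\text{and hence }|w(x)|\le2\beta.\tag{2}$$

*Step 1: one connected subgraph for all weighted sums.* Let $\Lambda=\{1/h,2/h,\dots,1\}^r$. For $\lambda\in\Lambda$ and an edge multiset $S$, define

$$g_\lambda(S)=\lambda\cdot w(S)+\min\{\lambda\cdot w(J):J\text{ is a correction of }S\}.$$

We find a connected spanning $S$ such that

$$g_\lambda(S)\le\rho\,\lambda\cdot w(x)+2\sigma^{1/3}\beta\qquad\text{for all }\lambda\in\Lambda.\tag{3}$$

In the deterministic version, intersect the spanning tree polytope with the $r$ constraints $w(x')\le w(x)$. The intersection is nonempty by Fact 1. Compute a vertex $x'$ of it, and let $S$ be the support of $x'$. This vertex lies on a face of dimension at most $r$ of the spanning tree polytope. By Fact 2, $\lambda\cdot w(S)\le\lambda\cdot w(x)+2r\sigma\beta$. The bound on corrections in Fact 1 now gives (3).

In the randomized version, sum $x$ over parallel edges and apply Fact 4. Replace each tree edge independently by a corresponding light edge, chosen with probability proportional to $x$. Before the split node is identified, the result is still a weighted spanning tree of a multigraph.

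Fix $\lambda$ and put $c(e)=\lambda\cdot w(e)\le\sigma\beta$. The shortest-path metric of $c$ is at most $c$ on every edge. Facts 1 and 4 therefore give

$$\mathbb E\,g_\lambda(S)\le(\rho+2/|C|)\,c(x)\le\rho\,c(x)+4\sigma\beta.$$

A correction of one tree becomes a correction of another when their symmetric difference is added modulo 2. Thus Property 2 applies to $g_\lambda$ with costs $2c$, and

$$\operatorname{Var}g_\lambda(S)\le16\sigma\beta\,\mathbb E\,c(S)\le64\sigma\beta^2.$$

By Chebyshev's inequality, $g_\lambda(S)$ exceeds its mean by more than $\sigma^{1/3}\beta$ with probability at most $64\sigma^{1/3}$. There are $h^r$ choices of $\lambda$, so (3) holds with probability at least $1/2$ when $\sigma$ is small. The procedure checks (3) and stops if it fails.

*Step 2: a convex combination of corrections.* For each $\lambda\in\Lambda$, compute a correction $J_\lambda$ attaining the minimum in $g_\lambda(S)$. Put $y_\lambda=w(S)+w(J_\lambda)$. All coordinates of $\lambda$ are at least $1/h$, so (3) gives $|w(J_\lambda)|=O(\beta)$.

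Let $\mu\in\mathbb R^r$ be a probability vector. Choose $\lambda\in\Lambda$ with $\mu\le\lambda\le\mu+\mathbf 1/h$. By (2) and (3),

$$\mu\cdot y_\lambda\le g_\lambda(S)\le\rho\,\mu\cdot w(x)+(3/h+2\sigma^{1/3})\beta.$$

The minimax theorem yields a probability vector $\pi$ on $\Lambda$, computable by linear programming, such that

$$w(S)+\sum_\lambda\pi_\lambda w(J_\lambda)\le\rho\,w(x)+(3/h+2\sigma^{1/3})\beta\mathbf 1.\tag{4}$$

*Step 3: rounding the combination.* Let $J,J'$ be corrections of $S$ of length $O(\beta)$, and let $0\le\theta\le1$. We construct a correction $J''$ with

$$w(J'')\le(1-\theta)w(J)+\theta w(J')+O(\sigma\beta)\mathbf 1.\tag{5}$$

All degrees in $J\triangle J'$ are even. Decompose it into cycles and list its edges in traversal order, one cycle after another. Cut the list into blocks, closing a block as soon as its length reaches $\sigma\beta$. There are $O(1/\sigma)$ blocks, each of length at most $2\sigma\beta$. A block consists of whole cycles and at most two paths, so it has at most four odd-degree nodes.

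For a block $A$, put $d_A=w(A\cap J')-w(A\cap J)$. Choose a vertex of the nonempty polytope

$$\Big\{f:\ 0\le f_A\le1,\quad\sum_Af_Ad_A=\theta\sum_Ad_A\Big\}.$$

At most $r$ of its coordinates are fractional. Take the symmetric difference of $J$ with all blocks having $f_A=1$. The resulting set costs at most $(1-\theta)w(J)+\theta w(J')+2r\sigma\beta\mathbf 1$.

This set has the wrong parity at $O(1/\sigma)$ nodes, and their number is even. Pair them arbitrarily and add a shortest edge for each pair, modulo 2. Because the diameter is small, the added length is $O(\Delta/\sigma)=O(\sigma\beta)$. This proves (5).

Applying (5) at most $h^r-1$ times replaces the convex combination in (4) by one correction $J$, at an extra cost of $O(\sigma\beta)\mathbf 1$. The multiset $S+J$ is connected and has even degrees. By (2) and (4), its Euler tour costs at most

$$\rho b+\big(3/h+O(\sigma^{1/3})\big)\beta\mathbf 1\le\rho b+\eta\beta\mathbf 1.\qquad\square$$

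### 4.3. Proof of the approximation guarantee

Fix a *reference plan*, expressed as $p$ routes, and let $L$ be its length. We call its edge traversals *steps*. The *fragments* of a set $U\subseteq T$ are the maximal subroutes of the reference routes whose terminals all lie in $U$. They cover $U$, and their steps are exactly the steps with both ends in $U$.

Let $q(U)$ be the number of fragments of $U$, let $w(U)$ be their total cost, and put $L(U)=|w(U)|$. Let $D(U)$ be the sum of the diameters of their terminal sets.

If $X\subseteq U$, each fragment of $X$ either begins a fragment of $U$ or is entered from $U\setminus X$. Hence

$$q(X)\le q(U)+\#\{\text{steps between }X\text{ and }U\setminus X\}.\tag{6}$$

**Lemma 2.** *Let $1/\delta$ be a positive integer. There is a constant $K=K(p,\delta)$ such that every reference plan admits a rooted binary tree of sets, with a number $\Delta_C$ for each leaf $C$, satisfying:*

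1. *The root is $T$, and each internal node is the disjoint union of its two children.*
2. *Each node $U$ belongs to $\mathcal U$ and has $q(U)\le K$.*
3. *Each leaf $C$ has $\operatorname{diam}(C)\le\Delta_C$ and $D(C)\le\Delta_C$. Some closed route visiting $C$ costs $w(C)+y_C$, where $y_C\ge0$ and $|y_C|\le\Delta_C$.*
4. *The sum of $\Delta_C$ over all leaves is at most $4\delta L$.*

**Proof.** Put $q_0=p$ and $q_{i+1}=q_i+2q_i^2/\delta$. We construct successively finer partitions $\Pi_0=\{T\},\Pi_1,\dots,\Pi_{1/\delta}$ such that $q(U)\le q_i$ for all $U\in\Pi_i$.

*Refinement.* Let $U\in\Pi_i$. For each fragment $F$ of $U$, choose two of its terminals $u_F,v_F$ at distance $\operatorname{diam}(F)$. Call a radius $\theta\ge0$ *good for $F$* if at most $q_i/\delta$ steps inside $U$ have exactly one end in $\mathrm{Ball}(u_F,\theta)$. We also call this ball good. Partition $U$ according to membership in all good balls of all its fragments. Doing this for every $U\in\Pi_i$ gives $\Pi_{i+1}$.

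This refinement can be carried out by binary splits. Treat the fragments one at a time. For a fragment $F$, split each current part by the good balls of $F$ in decreasing order of radius, omitting splits with an empty side. These balls are nested. Each set created is therefore the intersection of $U$ with at most two good balls or complements per fragment. By (6), it has at most $q_i+2q_i\cdot q_i/\delta=q_{i+1}$ fragments.

*Progress.* A step $uv$ has exactly one end in $\mathrm{Ball}(u_F,\theta)$ for a set of radii of measure $|\ell(u_F,u)-\ell(u_F,v)|$. This is at most the length of the step. Summing over the steps inside $U$ shows that the radii that are not good for $F$ have measure at most $\delta L(U)/q_i$.

For each good $\theta<\operatorname{diam}(F)$, the ball contains $u_F$ but not $v_F$. Some step of $F$ crosses its boundary, and the refinement separates the ends of that step. The separated steps of $F$ thus have total length at least $\operatorname{diam}(F)-\delta L(U)/q_i$.

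Extend $L(\cdot)$ and $D(\cdot)$ to partitions by summation. Summing over all fragments of all classes gives

$$L(\Pi_i)-L(\Pi_{i+1})\ge D(\Pi_i)-\delta L.$$

The left-hand sides for $0\le i<1/\delta$ sum to at most $L$. Hence some $i$ satisfies $D(\Pi_i)\le2\delta L$. We keep the binary splits that lead to this partition.

*Leaves.* Let $U\in\Pi_i$, $q=q(U)$ and $\tau=\delta L(U)/q$. At most $q/\delta$ steps inside $U$ are longer than $\tau$. Deleting them leaves at most $q+q/\delta$ subroutes, each inside one $\tau$-component. So $U$ has at most $q+q/\delta$ such components.

Unite $\tau$-components whenever a step inside $U$ joins them, and call the resulting classes *clusters*. Any union of clusters has at most $q$ fragments. Split the clusters off $U$ one at a time, and take them as leaves. Statements 1 and 2 hold with

$$K=2\sum_{j=0}^{1/\delta}q_j+(1+1/\delta)\,q_{1/\delta}.$$

The fragments of a cluster $C$ can be connected in a tree pattern by $q(C)-1$ edges of length at most $\tau$. Hence $\operatorname{diam}(C)\le D(C)+q(C)\tau$. Double these edges, and close each fragment by a shortest edge between its ends. The result is connected and has even degrees, and the added length is at most

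$$\Delta_C:=D(C)+2q(C)\tau.$$

This proves Statement 3. The numbers $\Delta_C$ of the clusters of $U$ sum to $D(U)+2\delta L(U)$. Summing over $U\in\Pi_i$ proves Statement 4. □

**Proposition 1.** *Fix $r$, $p$ and $0<\eta\le1$. With suitable constants, Algorithm 1 returns a set that contains, for every plan with cost $z$, a plan with cost at most $\rho z+\eta|z|\mathbf 1$. In the randomized version, this holds for all plans simultaneously with probability at least $1/2$.*

**Proof.** Use Lemma 1 with accuracy $\eta/2$, which fixes $\kappa$. Choose $\delta$ with $1/\delta$ an integer and $4\delta(\kappa+2p+3)\le\eta/2$. Then take $K$ from Lemma 2. Assume that every pair $(C,b)$ satisfying the hypothesis of Lemma 1 has a successful call.

Consider any plan. Keep its endpoints and one visit to each terminal, choosing a visit by the assigned vehicle for terminals of $T_1$. By Property 1, we may replace the plan by a reference plan that has at most $n_T+p$ steps and is no more expensive. Let $z$ be its cost, so that $L=|z|\le Z$. Take the tree of Lemma 2.

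For a leaf $C$, the vector $b_C=w(C)+y_C$ is among those tried in Line 2. Initialize a label from the route returned by $\mathrm{Tour}(C,b_C)$. As triples, use the ends and vehicles of the fragments of $C$. As loads, use those of the reference plan on $C$. By Lemma 1 and (1), this label costs at most

$$\rho b_C+\Big(\tfrac\eta2|b_C|+(\kappa+2p+1)\Delta_C\Big)\mathbf 1\le\rho\,w(C)+\Big(\tfrac\eta2L(C)+(\kappa+2p+3)\Delta_C\Big)\mathbf 1.$$

Now move up the tree. The fragments of a node are obtained from those of its children by inserting the steps between the two children. Merge the children's labels and link along these steps. This gives a label whose triples and loads are those of the reference plan on the node. At most $2K$ triples occur at any time.

Each step that is not inside a leaf is added exactly once, at its original cost. The root label therefore costs at most

$$\rho z+\Big(\tfrac\eta2L+4\delta(\kappa+2p+3)L\Big)\mathbf 1\le\rho z+\eta L\mathbf 1.$$

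Its coordinates are at most $3Z$, and the intermediate costs are no larger, so none of these labels is discarded. The root label has the endpoints and loads of the reference plan, and its witness is returned in Line 5. □

### 4.4. Complexity analysis

It remains to scale the attributes. This makes the running time polynomial and turns the additive error into a relative one.

**Theorem 1.** *Fix $r$, $p$ and $\varepsilon>0$. On undirected networks, a $(3/2+\varepsilon)$-complete set of plans can be computed in deterministic polynomial time. A randomized polynomial-time algorithm computes a $(3/2-10^{-36}+\varepsilon)$-complete set with probability at least $1/2$.*

**Proof.** Write $\alpha=\rho$. For later use, the argument is given for any $1\le\alpha\le5/2$. Assume $\varepsilon\le1$, and put

$$\eta=\frac{\varepsilon}{4r+6},\qquad N=2n(n_T+p),\qquad H=\lceil N/\eta\rceil.$$

It suffices to approximate plans with at most $N$ edge traversals in $G$, since every plan can be reduced to one of these.

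Enumerate all vectors $B$ whose coordinates belong to $\{1/2,1,2,4,\dots\}$ and are at most $2N\omega$. For each of them, run Algorithm 1 with the costs

$$w'_j(e)=\min\{\lceil Hw_j(e)/B_j\rceil,\ 4H\},$$

and return all plans found. There are $O(\log(N\omega))^r$ vectors $B$, and the new costs are polynomially bounded. The total time is thus polynomial. In the randomized version, we repeat each run so that Proposition 1 holds for every $B$ with probability at least $1/2$.

Consider a plan with cost $z$. For each $j$, take the smallest allowed $B_j\ge z_j$. The new cost $z'$ of this plan satisfies $z'_j\le H(z_j/B_j+\eta)$, so $|z'|\le2rH$. By Proposition 1, some returned plan has new cost $y'$ with

$$y'_j\le H\big(\alpha z_j/B_j+(2r+3)\eta\big)=H\big(\alpha z_j/B_j+\varepsilon/2\big)<4H.$$

This plan uses no edge whose cost was truncated. Its original cost $y$ therefore satisfies

$$y_j\le B_jy'_j/H\le\alpha z_j+\varepsilon B_j/2.$$

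If $z_j\ge1$, then $B_j<2z_j$ and $y_j\le(\alpha+\varepsilon)z_j$. If $z_j=0$, then $B_j=1/2$, and $y_j=0$ by integrality. □

Taking $\varepsilon<10^{-36}$ gives a ratio below $3/2$. Repetition makes the failure probability exponentially small.

## 5. Steiner multi-objective routing with an unlimited fleet

We now consider the classical capacitated problem. The terminals are a depot $0$ and a set of customers with unit demand. A solution consists of any number of closed walks through the depot, each serving at most $Q$ of the customers it visits. Every customer must be served. The capacity $Q\ge1$ is part of the input, and costs are summed over all walks.

Ordinary tour partitioning cuts a tour at every $Q$-th customer, starting from a random offset. This bounds each attribute only in expectation, and no offset need be good for all of them. We handle the few long routes with Section 4, and choose many offsets for the rest.

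**Theorem 2.** *Fix $r$ and $\varepsilon>0$. For the single-depot, unit-demand problem on undirected networks, a $(\rho+1+\varepsilon)$-complete set of solutions can be computed in polynomial time. The randomized version succeeds with probability at least $1/2$.*

**Proof.** Every solution can be reduced to one with at most $2n\,n_T$ edge traversals. By the scaling argument of Theorem 1, it suffices to achieve cost $(\rho+1)z+\eta|z|\mathbf 1$ for every solution cost $z$ and any fixed $\eta>0$, in time polynomial in the input size and $\omega$. Let $1/\zeta\ge4$ be a large integer, and put $\xi=\zeta^3$ and $p=3^{1/\xi}$.

*Algorithm.* For each ball around the depot, proceed as follows.

1. Let $T_1$ be the set of customers outside the ball. Run Algorithm 1 with accuracy $\xi$ and with $p$ vehicles of capacity $Q$ based at the depot. In the randomized version, repeat the run to reduce its failure probability.
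2. Concatenate the routes of each returned plan. Mark one visit to each customer, using a visit by the assigned vehicle for customers of $T_1$. The marks define an order $v_1,v_2,\dots$ of the customers.
3. Consider all ways of splitting this order into consecutive groups of at most $Q$ customers, each served in order by a route from the depot with arbitrary multigraph edges. Return one solution for each attainable cost vector.

The last step is the splitting recursion of Beasley (1983), with states consisting of a position, a load and a cost vector. Its running time is polynomial in the input size and $\omega$.

*Choice of the ball.* Fix a solution with cost $z$ and length $L$. If $L=0$, all shortest edges have cost zero and the claim is immediate. Otherwise, let $\nu(\gamma)$ be the number of its routes that are longer than $\gamma$. Since $\int_0^\infty\nu(\gamma)\,d\gamma=L$, there is a number $\gamma$ with

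$$\xi e^{-1/\xi}L\le\gamma\le\xi L,\qquad\gamma\,\nu(\gamma)\le\xi L.$$

Indeed, the integral over this interval would otherwise exceed $L$. In particular, $\nu(\gamma)\le p$.

Call a route of the solution *short* if its length is at most $\gamma$. Call a terminal *near* if it lies in $\mathrm{Ball}(0,\gamma)$. All customers of short routes are near. Give each long route its own vehicle, and append all short routes to the first vehicle. This is a plan of cost $z$ for the instance defined by $\mathrm{Ball}(0,\gamma)$.

By Proposition 1, the algorithm obtains a concatenated route $R$ with cost at most $\rho z+\xi L\mathbf 1$. Strictly between two consecutive visits to near terminals, $R$ has at most $Q$ marks, because these customers belong to $T_1$ and are assigned to one vehicle.

*Breaks.* We define a *break* at index $i$, with cost vector $a_i$, as follows.

- If $v_i$ is near, insert a round trip through the depot just after its mark. Use the route that serves $v_i$ in the fixed solution if that route is short, and two shortest edges otherwise.
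- If $v_i$ is not near, insert round trips to the depot, using shortest edges, at the last near visit before its mark and at the first near visit after it. Place the first trip after any mark at its visit, and the second trip before any mark at its visit.

Suppose that every $Q$ consecutive indices include a break. Then no part of the extended route between consecutive depot visits contains $Q+1$ marks. Indeed, one of the first $Q$ would be a break. If that customer is near, a depot visit follows its mark. If not, it lies between two depot visits that enclose at most $Q$ marks.

Cutting at the depot therefore gives a feasible solution. By Property 1, the algorithm returns a solution that is no more expensive. It remains to choose cheap breaks.

*Choice of the breaks.* We have $|a_i|\le4\gamma\le4\xi L$. Each short route serves at most $Q$ customers, and the long routes together serve at most $Q\nu(\gamma)$. Hence

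$$\frac1Q\sum_ia_i\le z+4\xi L\mathbf 1,\qquad\frac1Q\sum_i|a_i|\le L+4\xi L\le2L.$$

Cut the indices into consecutive blocks, closing a block as soon as its sum of $|a_i|/Q$ reaches $\zeta^2L$. This sum is at most $2\zeta^2L$ in each block, and there are at most $3/\zeta^2$ blocks.

Within a block, each of the $Q$ residue classes modulo $Q$ has a cost vector, the sum of its $a_i$. Their average length is at most $2\zeta^2L$. Discard the classes longer than $2\zeta L$, which form at most a fraction $\zeta$. Choosing uniformly among the remaining classes in every block has expected total cost at most

$$(1-\zeta)^{-1}(z+4\xi L\mathbf 1).$$

Consider the polytope of all choices of a distribution on the remaining classes of each block that have this same expected cost. It is defined by nonnegativity, one equation per block and $r$ further equations. At a vertex, at most $r$ blocks use more than one class. Choose any remaining class in those blocks. This adds at most $2r\zeta L\mathbf 1$.

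Break at every index of the chosen classes, and also at the last index of every block. The latter breaks add length at most $(3/\zeta^2)\cdot4\xi L=12\zeta L$. Any $Q$ consecutive indices lie in one block or contain the end of a block, so they include a break. The total cost is at most

$$\rho z+(1-\zeta)^{-1}(z+4\xi L\mathbf 1)+(\xi+2r\zeta+12\zeta)L\mathbf 1.$$

For small $\zeta$, this is at most $(\rho+1)z+\eta L\mathbf 1$. □

## 6. Conclusion

On undirected road networks with a fixed number of attributes, the guarantees of Christofides' algorithm, of the maximum-entropy algorithm and of unit-demand tour partitioning can be attained in all attributes at once, up to an arbitrarily small loss. The algorithms use the multigraph of efficient paths for rounded costs. The example in the introduction shows that paths obtained from weighted sums cannot replace it. The constant $10^{-36}$ enters only through Fact 4, so any stronger bound of that form improves both theorems.

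Several questions remain open. Our proofs do not cover directed networks, time windows or separate cost limits for each vehicle. We do not know whether an arbitrary approximation algorithm for the metric TSP can be transferred in the same way. Finally, a practical version would need a much smaller family of terminal sets than the one enumerated here.
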